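\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the Dufour--Prieto-Rumeau compactness theorem\\ for absorbing Markov decision processes}
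\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an absorbing Markov decision process with Borel state and action spaces, compact action sets and a fixed initial distribution, Dufour and Prieto-Rumeau gave continuity conditions under which three properties are equivalent: weak compactness of the set of occupation measures, continuity of the projection from strategic measures to occupation measures, and uniform absorption. We give a short proof that uses only textbook results. It applies under the strong continuity conditions, and under the weak continuity conditions when the transition kernel is strongly continuous at the boundary of the absorbing set. In both cases, a finer topology on the state space makes the model weakly continuous and the absorbing set open and closed. In the second case, the hypothesis that the process avoids the outer boundary of the absorbing set is no longer needed.
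\end{abstract}

{\small
\noindent\textbf{Keywords:} Markov decision processes; uniform absorption; occupation measures; change of topology
\par\noindent\textbf{AMS 2020 Subject Classification:} 90C40}

\section{Introduction}

This note concerns discrete-time Markov decision processes (MDPs) on Borel spaces which, from a given initial distribution and under every policy, enter an absorbing set $\Delta$ in finite mean time. The total expected cost of a policy is then an integral with respect to its occupation measure, which records the mean number of visits to each set of state-action pairs before absorption. Existence proofs for optimal policies therefore depend on knowing when the occupation measures form a compact set. The answer involves three properties:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the set of occupation measures is weakly compact;
\item the projection from strategic measures to occupation measures is weakly continuous;
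\item the MDP is uniformly absorbing, in the sense of Feinberg and Piunovskiy \cite{FP}.
\end{enumerate}

These properties are usually studied under the weak (W) or the strong (S) continuity conditions of Sch\"al \cite{Schal}, both of which require compact action sets. Piunovskiy and Zhang \cite{PZ} proved (ii)$\Leftrightarrow$(iii) under either set of conditions, when $\Delta$ is an isolated state and the action set does not depend on the state. They left (i)$\Rightarrow$(iii) open. Under (S), Dufour and Prieto-Rumeau \cite{DP1} showed that (iii) is equivalent to compactness in the finer weak-strong ($ws$) topology.

In \cite{DP2}, the same authors obtained the equivalence of (i)--(iii) in two settings. The first is (S), with an arbitrary Borel set $\Delta$ \cite[Theorem 4.2]{DP2}. The second is (W), together with a continuity condition (SCB) at the boundary of $\Delta$ and the hypothesis that the initial distribution and the transition kernel give no mass to the outer boundary $\overline\Delta\setminus\Delta$ \cite[Corollary 3.7]{DP2}. Zhang and Zheng \cite{ZZ} adapted the argument for (S) to subsets of policies. We know of no simpler proof in later work.

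Our aim is to prove both equivalences by one short argument. We show that under (S), and also under (W) and (SCB), the state space has a finer topology in which (W) holds and $\Delta$ is open and closed. The set of strategic measures is compact after this refinement, so its weak topology has not changed. Occupation measures truncated at a finite time are therefore continuous functions of the strategic measure, and the equivalence reduces to a closed graph argument and Dini's theorem. The results are Theorems \ref{th-W} and \ref{th-S}. The first of them does not need the hypothesis on the outer boundary.

This removes most of the tools of \cite{DP2}. We do not use the $ws^\infty$-topology or the theorems of Sch\"al, Nowak and Balder about it \cite{Schal,Nowak,Balder}. Nor do we need an a priori bound on the occupation measures, a criterion for their relative compactness, or the closedness of the solution set of the characteristic equations. The only compactness theorem for strategic measures that remains is the one under (W), and we include its proof.

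Several ingredients come from earlier work. The fact that no occupation measure dominates another, and its use in identifying limits, are due to \cite{DP2}. We prove it by a single estimate, based on the switching policies of \cite[Lemma 3.2]{DP1}, in place of the singularity theorem for invariant measures invoked in \cite{DP2}. We claim no novelty for the steps between (ii) and (iii), for which see \cite[Theorem 2]{PZ} and the proof of \cite[Lemma 4.7]{FR}. A treatment of (S) and (W) through one common condition, for an isolated absorbing state, is credited to Dufour and Prieto-Rumeau in \cite{ZZ}. Refining a topology without changing its Borel sets is a classical device of descriptive set theory \cite[Section 13]{Kechris}. What this note adds is the use of that device to reduce both settings to (W) with an isolated absorbing set.

Section \ref{sec-2} describes the model and gives a criterion for the equivalence of (i)--(iii). Sections \ref{sec-3} and \ref{sec-4} verify it under the weak and the strong conditions, respectively.

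\paragraph{Notation and terminology.}
Let $\NN=\{0,1,\ldots\}$, and let $\bZ=[0,1]^{\NN}$ be the Hilbert cube. A Borel space is a topological space homeomorphic to a Borel subset of a Polish space or, equivalently, of $\bZ$. We write $\bC_b(Y)$ for the bounded continuous functions on $Y$, $\bC_b^+(Y)$ for the nonnegative ones, $\|f\|$ for the supremum norm, $\bI_B$ for an indicator, and $\mu(f)$ for $\int f\,\dd\mu$. For a kernel $Q$ we put $Qf=\int f(y)Q(\dd y|\cdot)$ and $\mu Q=\int Q(\cdot|z)\mu(\dd z)$. The marginal of $\mu$ on a factor $\bX$ is $\mu^{\bX}$.

Finite measures on a Borel space $Y$ carry the weak topology ($w$-topology), generated by the maps $\mu\mapsto\mu(f)$ with $f\in\bC_b(Y)$. It is metrizable. Also, $\mu'\le\mu$ if and only if $\mu'(f)\le\mu(f)$ for all $f\in\bC_b^+(Y)$. We shall use the following standard facts; see \cite{AB,BS}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
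\item\label{F1} \emph{Portmanteau theorem.} Probability measures $\lambda_n$ converge weakly to a probability measure $\lambda$ if and only if $\liminf\lambda_n(U)\ge\lambda(U)$ for all open $U$. The same inequality then holds for integrals of bounded lower semicontinuous functions. In particular, if a Borel subspace carries $\lambda$ and all the $\lambda_n$, weak convergence on the subspace and on the whole space are equivalent.
\item\label{F2} \emph{Closed graphs.} If $C$ is a compact metric space, the projection $Y\times C\to Y$ maps closed sets to closed sets. A map from $Y$ to $C$ is continuous, and a closed-valued multifunction from $Y$ to $C$ is upper semicontinuous, if and only if its graph is closed.
\item\label{F3} \emph{Disintegration.} A finite measure on a product of two Borel spaces has the form $\lambda(\dd y)\sigma(\dd z|y)$, where $\lambda$ is its first marginal and $\sigma$ is a stochastic kernel.
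\end{enumerate}

\section{The control model and preliminary results}\label{sec-2}

\paragraph{The model.}
As in \cite{DP2}, a control model $\fM=(\bX,\bA,\{\bA(x)\},Q,\eta)$ has Borel spaces $\bX$ of states and $\bA$ of actions, and nonempty action sets $\bA(x)\subseteq\bA$. The set $\bK=\{(x,a):a\in\bA(x)\}$ is Borel and contains the graph of a Borel map $\varphi:\bX\to\bA$. The transitions are given by a stochastic kernel $Q$ on $\bX$ given $\bK$, and $\eta$ is the initial distribution.

\paragraph{Policies and strategic measures.}
Let $X_t,A_t$ be the coordinates on $\mathbf\Omega=(\bX\times\bA)^{\NN}$, and let $H_t=(X_0,A_0,\ldots,X_t)$. A policy $\pi$ is a sequence of stochastic kernels $\pi_t(\dd a|x_0,a_0,\ldots,x_t)$ giving mass one to $\bA(x_t)$. Its strategic measure $\PP_\pi$ is the unique probability on $\mathbf\Omega$ under which $X_0$ has law $\eta$, the law of $A_t$ given $H_t$ is $\pi_t(\cdot|H_t)$, and the law of $X_{t+1}$ given $(H_t,A_t)$ is $Q(\cdot|X_t,A_t)$. The set of strategic measures is denoted by $\cS$.

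When \ref{F3} is applied to a measure under which the action is feasible almost everywhere, we replace the resulting kernel by $\delta_{\varphi(x)}$ on the Borel null set where it fails to give mass one to $\bA(x)$. It can then be used in a policy.

\paragraph{Absorption and occupation measures.}
Fix a nonempty Borel set $\Delta\subseteq\bX$ and let $T=\inf\{t\in\NN:X_t\in\Delta\}$.

\begin{definition}
The model $\fM$ is absorbing to $\Delta$ if $Q(\Delta|x,a)=1$ for all $(x,a)\in\bK$ with $x\in\Delta$, and $\EE_\pi[T]<\infty$ for every policy $\pi$. It is uniformly absorbing if, in addition, the functions
\[
r_k(\PP)=\sum_{t>k}\PP\{T>t\}
\]
tend to zero uniformly on $\cS$ as $k\to\infty$.
\end{definition}

For an absorbing model, the occupation measure of $\pi$ is
\[
\mu_\pi(\Gamma)=\sum_{t=0}^\infty\PP_\pi\{T>t,\ (X_t,A_t)\in\Gamma\}\quad\hbox{for Borel $\Gamma\subseteq\bX\times\bA$}.
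\]
It is carried by $\bK$ and has finite mass $\EE_\pi[T]$. Let $\cO$ be the set of occupation measures, and let $\fP:\cS\to\cO$ be the projection $\PP_\pi\mapsto\mu_\pi$. Conditioning the term of index $t+1$ on $(H_t,A_t)$ gives the characteristic equation
\begin{equation}\label{eq-char}
\mu_\pi^{\bX}(B)=\eta(B\setminus\Delta)+\mu_\pi Q(B\setminus\Delta)\quad\hbox{for Borel $B\subseteq\bX$}.
\end{equation}

\begin{lemma}\label{lem-order}
Let $\fM$ be absorbing to $\Delta$. If $\mu_{\pi'}\le\mu_\pi$, then $\mu_{\pi'}=\mu_\pi$.
\end{lemma}

\begin{proof}
Disintegrate $\nu=\mu_\pi-\mu_{\pi'}$ as $\nu^{\bX}(\dd x)\sigma(\dd a|x)$, and put $R(B|x)=\int Q(B\setminus\Delta|x,a)\sigma(\dd a|x)$. Subtracting the equations \eqref{eq-char} for $\pi$ and $\pi'$ gives $\nu^{\bX}=\nu^{\bX}R$. Note that $R^k(\bX|x)$ is the probability that, starting from $x$ and using $\sigma$, the next $k$ states lie outside $\Delta$. So, if $\pi^{(t)}$ is the policy that follows $\pi$ before time $t$ and $\sigma$ from time $t$ on,
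\[
\nu^{\bX}(\bX)=\nu^{\bX}R^k(\bX)\le\mu_\pi^{\bX}R^k(\bX)
=\sum_{t=0}^\infty\EE_\pi\big[\bI_{\{T>t\}}R^k(\bX|X_t)\big]
=\sum_{t=0}^\infty\PP_{\pi^{(t)}}\{T>t+k\}.
\]
The term of index $t$ tends to zero as $k\to\infty$, because $\fM$ is absorbing. It is bounded by $\PP_\pi\{T>t\}$, which is summable in $t$. By dominated convergence, $\nu=0$.
\end{proof}

\paragraph{A criterion for the equivalence.}
For $f\in\bC_b^+(\bX\times\bA)$ and $k\in\NN$, define the \emph{truncated cost} $J_k^f$ on $\cS$ by
\[
J_k^f(\PP_\pi)=\EE_\pi\Big[\sum_{t=0}^k f(X_t,A_t)\bI_{\{T>t\}}\Big].
\]
It satisfies
\begin{equation}\label{eq-tail}
0\le\mu_\pi(f)-J_k^f(\PP_\pi)\le\|f\|\,r_k(\PP_\pi),
\end{equation}
with equality on the right when $f=1$.

\begin{proposition}\label{prop-crit}
Let $\fM$ be absorbing to $\Delta$, and suppose that $\cS$ is $w$-compact. Consider the statements
\begin{center}
{\rm(i)} $\cO$ is $w$-compact;\qquad {\rm(ii)} $\fP$ is continuous;\qquad {\rm(iii)} $\fM$ is uniformly absorbing.
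\end{center}
If all truncated costs are lower semicontinuous, then {\rm(i)$\Leftrightarrow$(ii)$\Rightarrow$(iii)}. If they are all continuous, the three statements are equivalent.
\end{proposition}

\begin{proof}
(ii)$\Rightarrow$(i). The set $\cO=\fP(\cS)$ is a continuous image of a compact set.

(i)$\Rightarrow$(ii). By Lemma \ref{lem-order} and \eqref{eq-tail}, the graph of $\fP$ is
\[
\{(\PP,\mu)\in\cS\times\cO:\fP(\PP)\le\mu\}=\bigcap_{k,f}\{(\PP,\mu)\in\cS\times\cO:J_k^f(\PP)\le\mu(f)\}.
\]
This set is closed and $\cO$ is compact, so $\fP$ is continuous by \ref{F2}.

(ii)$\Rightarrow$(iii). The functions $r_k(\PP)=\fP(\PP)(1)-J_k^1(\PP)$ are upper semicontinuous and decrease to zero. For $\epsilon>0$, the open sets $\{r_k<\epsilon\}$ increase and cover $\cS$, so one of them equals $\cS$.

(iii)$\Rightarrow$(ii), when the truncated costs are continuous. By \eqref{eq-tail}, each map $\PP\mapsto\fP(\PP)(f)$ is a uniform limit of continuous functions.
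\end{proof}

\paragraph{Continuity conditions.}
The multifunction $x\mapsto\bA(x)$ is weakly measurable if the set $\{x:\bA(x)\cap U\ne\emptyset\}$ is Borel for every open $U$. We use the following hypotheses of \cite{DP2}.
\begin{description}[itemsep=2pt]
\item[(W)] The multifunction $x\mapsto\bA(x)$ is weakly measurable and upper semicontinuous, with compact values, and $Qg$ is continuous on $\bK$ for every $g\in\bC_b(\bX)$.
\item[(SCB)] For every Borel subset $B$ of the boundary $\partial\Delta$, the function $Q(B|\cdot)$ is continuous on $\bK$.
\item[(S)] The multifunction $x\mapsto\bA(x)$ is weakly measurable, with compact values, and $Q(B|x,\cdot)$ is continuous on $\bA(x)$ for every $x\in\bX$ and every Borel $B\subseteq\bX$.
\end{description}

\section{Absorbing models under the weak continuity conditions}\label{sec-3}

\subsection{Isolating the absorbing set}

We begin with a classical result \cite{Schal,Balder}, proved here by the usual embedding in a compact space.

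\begin{lemma}\label{lem-compact}
Under {\rm(W)}, the set $\cS$ is $w$-compact.
\end{lemma}

\begin{proof}
Regard $\bX$ and $\bA$ as Borel subspaces of $\bZ$. By \ref{F2}, $\bK$ is closed in $\bX\times\bZ$. Since $(\bZ\times\bZ)^{\NN}$ is compact and metrizable, any sequence in $\cS$ has a subsequence $\{\PP_n\}$ converging weakly on that space to a probability $\PP$. Under $\PP$, the law of $X_0$ is $\eta$.

Suppose that $H_t\in\bK^t\times\bX$ holds $\PP$-almost surely, as it does for $t=0$. By \ref{F1}, the laws of $(H_t,A_t)$ converge weakly on $\bK^t\times\bX\times\bZ$. They are carried by the closed subset $\bK^{t+1}$. Hence so is their limit, and they converge weakly on $\bK^{t+1}$. For $F\in\bC_b(\bZ^{2t+2})$ and $g\in\bC_b(\bZ)$, the continuity of $Qg$ on $\bK$ now lets us pass to the limit in
\[
\int F(H_t,A_t)\,g(X_{t+1})\,\dd\PP_n=\int F(H_t,A_t)\,Qg(X_t,A_t)\,\dd\PP_n.
\]
Thus, under $\PP$, the law of $X_{t+1}$ given $(H_t,A_t)$ is $Q(\cdot|X_t,A_t)$. In particular $H_{t+1}\in\bK^{t+1}\times\bX$ almost surely, and by induction these conclusions hold for all $t$.

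It follows that $\PP$ is carried by $\bK^{\NN}$, so $\PP_n\to\PP$ weakly on $\mathbf\Omega$. Taking for $\pi_t$ the conditional law of $A_t$ given $H_t$, we have $\PP=\PP_\pi\in\cS$.
\end{proof}

\begin{definition}
An isolating topology for $(\fM,\Delta)$ is a topology $\tau$ on $\bX$, finer than the given one and with the same Borel sets, for which $\bX$ is a Borel space, $\Delta$ is open and closed, and {\rm(W)} holds.
\end{definition}

In the next statement, as elsewhere, (i) and (ii) refer to the \emph{given} topology of $\bX$.

\begin{proposition}\label{prop-isol}
If $\fM$ is absorbing to $\Delta$ and has an isolating topology, then {\rm(i)}, {\rm(ii)} and {\rm(iii)} are equivalent.
\end{proposition}

\begin{proof}
The set $\cS$ depends only on the Borel structure of the model. By Lemma \ref{lem-compact}, it is compact in the weak topology defined by $\tau$. The original weak topology on $\cS$ is coarser and Hausdorff, so the two coincide. For $\tau$, the events $\{T>t\}$ are open and closed in $\mathbf\Omega$, and so each truncated cost is the integral of a bounded continuous function. Hence $\cS$ is $w$-compact and the truncated costs are $w$-continuous. Proposition \ref{prop-crit} applies.
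\end{proof}

\subsection{Conditions at the boundary of $\Delta$}

Under (SCB), it is enough to separate $\Delta$ from its complement.

\begin{lemma}\label{lem-W}
Under {\rm(W)} and {\rm(SCB)}, there is an isolating topology.
\end{lemma}

\begin{proof}
Define $\tau$ by identifying $\bX$ with the Borel subspace $(\Delta\times\{0\})\cup(\Delta^c\times\{1\})$ of $\bX\times\{0,1\}$. This topology is finer, has the same Borel sets, and makes $\Delta$ open and closed. The hypotheses on $x\mapsto\bA(x)$ are therefore preserved. It remains to consider $Qg$ for a $\tau$-continuous $g:\bX\to[0,1]$. We show that $Qg$ is continuous even for the original topology, in which we now work.

The function $g$ is continuous on the open set $\bX\setminus\partial\Delta$, the union of the interiors of $\Delta$ and $\Delta^c$. So $g\bI_{\bX\setminus\partial\Delta}$ is lower semicontinuous, and by (W) and \ref{F1} so is $Q(g\bI_{\bX\setminus\partial\Delta})$. The function $Q(g\bI_{\partial\Delta})$ is continuous by (SCB), since $g$ is a uniform limit of simple functions. Their sum $Qg$ is thus lower semicontinuous. The same holds for $Q(1-g)=1-Qg$, so $Qg$ is continuous.
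\end{proof}

Lemma \ref{lem-W} and Proposition \ref{prop-isol} give the main result of this section.

\begin{theorem}\label{th-W}
Let $\fM$ be absorbing to $\Delta$ and satisfy {\rm(W)} and {\rm(SCB)}. Then
\[
\hbox{$\cO$ is $w$-compact}\ \Leftrightarrow\ \hbox{$\fP$ is continuous}\ \Leftrightarrow\ \hbox{$\fM$ is uniformly absorbing}.
\]
\end{theorem}

The implications obtained without (SCB) in \cite[Theorem 3.6]{DP2} also follow from Proposition \ref{prop-crit}.

\begin{corollary}\label{cor-out}
Let $\fM$ be absorbing to $\Delta$ and satisfy {\rm(W)}. If $\eta(\overline\Delta\setminus\Delta)=0$ and $Q(\overline\Delta\setminus\Delta|\cdot)=0$ on $\bK$, then {\rm(i)$\Leftrightarrow$(ii)$\Rightarrow$(iii)}.
\end{corollary}

\begin{proof}
Under every policy, $\{T>t\}$ agrees almost surely with the open set $\{X_0,\ldots,X_t\notin\overline\Delta\}$. The truncated costs are thus lower semicontinuous by \ref{F1}. Apply Lemma \ref{lem-compact} and Proposition \ref{prop-crit}.
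\end{proof}

\subsection{Discussion}

Theorem \ref{th-W} contains Theorems 3.3 and 3.8 and Corollary 3.7 of \cite{DP2}, and it allows the process to visit any part of $\partial\Delta$. Condition (SCB) cannot simply be omitted. The model of \cite[Example 3.13]{DP2} satisfies (W) and (iii) but not (i), so it has no isolating topology.

Note that Proposition \ref{prop-isol} compares the two weak topologies on $\cS$ only. Compactness of $\cO$ does not pass a priori to a finer topology, and this is why Proposition \ref{prop-crit} is applied in the original one.

\section{Absorbing models under the strong continuity conditions}\label{sec-4}

Under (S), the data are continuous in the action and only measurable in the state. We make them jointly continuous by declaring countably many Borel sets to be open. Two more textbook results are needed.
\begin{enumerate}[label=(F\arabic*),start=4,itemsep=2pt]
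\item\label{F4} \emph{Castaing representation} \cite[Corollary 18.14]{AB}. A weakly measurable multifunction with nonempty closed values in a Polish space has a sequence of measurable selectors whose values at each point are dense in the value of the multifunction.
\item\label{F5} \emph{Lusin--Souslin theorem} \cite[Corollary 15.2]{Kechris}. An injective Borel map between Borel spaces has a Borel image.
\end{enumerate}

\begin{lemma}\label{lem-S}
Under {\rm(S)}, there is an isolating topology.
\end{lemma}

\begin{proof}
Regard $\bA$ as a subspace of $\bZ$, and let $\{\xi_i\}$ be the selectors of $x\mapsto\bA(x)$ given by \ref{F4}. Fix a countable base $\cU$ of $\bZ\times[0,1]$. Let $v:\bK\to[0,1]$ be Borel and continuous in $a$, and let $G_v\subseteq\bX\times\bZ\times[0,1]$ be its graph. The section of $G_v$ at $x$ is compact, and the points $(\xi_i(x),v(x,\xi_i(x)))$ are dense in it. Therefore
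\begin{equation}\label{eq-graph}
G_v^c=\bigcup_{U\in\cU}D_U(v)\times U,\quad\hbox{where}\quad
D_U(v)=\bigcap_i\big\{x:\big(\xi_i(x),v(x,\xi_i(x))\big)\notin U\big\}.
\end{equation}
Each $D_U(v)$ is a Borel subset of $\bX$.

Start from $\Delta$ and a countable base of $\bX$. Close this family under complements, finite intersections, and the operations $B\mapsto D_U(Q(B|\cdot))$ for $U\in\cU$. There are countably many operations, so the result is a countable algebra $\cE$ of Borel sets. Let $\tau$ be the topology with base $\cE$. It is finer than the given one, has the same Borel sets, and makes $\Delta$ open and closed. The map $x\mapsto(\bI_B(x))_{B\in\cE}$ is injective and Borel for the original topology, so its image in $\{0,1\}^{\cE}$ is Borel by \ref{F5}. It is a homeomorphism of $(\bX,\tau)$ onto that image, so $(\bX,\tau)$ is a Borel space.

It remains to check (W) for $\tau$. If $B\in\cE$, the graph of $Q(B|\cdot)$ is closed by \eqref{eq-graph}. By \ref{F2}, $Q(B|\cdot)$ is continuous on $\bK$, and the projection $\bK$ of its graph is closed in $\bX\times\bZ$. Hence $x\mapsto\bA(x)$ is upper semicontinuous. Finally, any $\tau$-open set $V$ is the union of an increasing sequence in $\cE$, so $Q(V|\cdot)$ is lower semicontinuous on $\bK$. By \ref{F1}, $Qg$ is continuous on $\bK$ for every bounded $\tau$-continuous $g$.
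\end{proof}

Lemma \ref{lem-S} and Proposition \ref{prop-isol} give the main result of this section, which is \cite[Theorem 4.2]{DP2}.

\begin{theorem}\label{th-S}
Let $\fM$ be absorbing to a Borel set $\Delta$ and satisfy {\rm(S)}. Then
\[
\hbox{$\cO$ is $w$-compact}\ \Leftrightarrow\ \hbox{$\fP$ is continuous}\ \Leftrightarrow\ \hbox{$\fM$ is uniformly absorbing}.
\]
\end{theorem}

\paragraph{The weak-strong topology.}
The $ws$-topology is generated by the maps $\mu\mapsto\mu(f)$, where $f$ is bounded and Borel on $\bX\times\bA$ and continuous in $a$. The same construction recovers \cite[Proposition 4.5 and Corollary 4.6]{DP2}; see also \cite{DP1,ZZ}.

\begin{corollary}
Let $\fM$ be absorbing to $\Delta$ and satisfy {\rm(S)}. Then $\cO$ is $ws$-compact if and only if $\fM$ is uniformly absorbing. In that case the $w$- and $ws$-topologies agree on $\cO$.
\end{corollary}

\begin{proof}
Since $ws$-compactness implies $w$-compactness, Theorem \ref{th-S} leaves only the last assertion to prove. Let $\fM$ be uniformly absorbing, and let $f:\bX\times\bA\to[0,1]$ be Borel and continuous in $a$. Add the sets $D_U(f|_{\bK})$ to the generators of $\cE$. For the resulting isolating topology $\tau$, the function $f|_{\bK}$ is continuous on the closed set $\bK$. By Tietze's theorem it has a bounded continuous extension, which has the same integral as $f$ under each $\mu\in\cO$. Proposition \ref{prop-isol}, applied with state space $(\bX,\tau)$, shows that $\cO$ is compact in the weak topology defined by $\tau$. That topology therefore agrees on $\cO$ with the original weak topology, and $\mu\mapsto\mu(f)$ is $w$-continuous on $\cO$.
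\end{proof}

\end{document}
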